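# Selling Queue Information to Heterogeneous Users: A Revenue Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a designer who sells signals about the backlog of an overloaded M/M/1 queue. Users have private types, may refuse to buy, and may disregard what they hear. We assume finitely many types, smooth decreasing utilities of at most exponential growth, and generic arrival rates. When capacity and demand grow by a factor $N$, the best revenue per unit time over all menus and stationary equilibria behaves in one of two ways. If a marginal type separates the served types from the unserved ones under every delay lottery that leaves her indifferent, the revenue converges to an explicit constant. Otherwise it is of order $N$, and it can be almost the entire attainable surplus. Two binary signals suffice for the limit in the first case and for the order in the second. With linear waiting costs, the revenue never exceeds the largest waiting-cost rate of a single user. We also give the exact criterion for bounded revenue when recommendations are binding.

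## I. Introduction

A user who is about to join a queue would like to know how long it is, and whoever observes the queue can try to charge her for the answer. Two lines of research bear on such a sale: the pricing of information, and information design for queues.

In the pricing of information [2], [3], a seller offers a menu of signals and fees to a buyer with a private type. The distribution of the state is given. When the buyer has two actions and a payoff linear in her type, threshold signals are optimal [3].

In information design for queues [4]–[6], signals are free, but the distribution of the state is produced by the users' responses to them. For identical users, Lingenbrink and Iyer [4] show that threshold signals are optimal here as well.

Heydaribeni and Anastasopoulos [1] brought the two problems together. Their designer sells recommendations to two private types, and a user who declines may still join the same queue uninformed. They assume that a buyer must follow her recommendation. They derive a partial description of the policy and compute two examples, one with a bimodal backlog. This leaves open how much the information itself can earn, and whether a seller can profit from making the queue unpredictable.

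In this paper we answer both questions for large overloaded systems. We allow any finite number of types, each with its own utility, under assumptions (A1)–(A3) below. The answer depends on whether there is a *pivot*. This is a marginal type whose utility, after rescaling, lies below that of every served type and above that of every unserved type.

- With a pivot, the optimal revenue per unit time converges to an explicit constant, although the number of users grows without bound. This covers every model in which waiting costs have a common shape.
- Without a pivot, the revenue grows linearly. The designer creates large fluctuations of the backlog through signals that users follow voluntarily, and then sells alerts about them. For Lipschitz utilities, threshold policies lose a factor of order $N$.
- With binding recommendations, the same dichotomy holds with no rescaling allowed. For the utilities in the examples of [1], information alone earns bounded revenue and binding recommendations earn linear revenue.

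There is some earlier work on costly queue information. Hassin and Roet-Green [7] and Naceur and Hayel [8] study access to the exact backlog at a single cost, with linear waiting costs. Che and Choi [9] find the optimal mechanism for a seller who controls admission and allocation. Our designer may use arbitrary menus of signals, but in the main model he controls neither admission nor the service price.

Several of our ideas have precedents. Summing weighted obedience inequalities is how correlation is shown to be ineffective in potential and concave games [10]–[12]. Lemma 3 is a form of the diffidence theorem of risk theory [13]. The two regimes recall, respectively, the erosion of the value of information in markets [14] and sunspot equilibria [15]. Our contribution is the necessary and sufficient condition, the exact limit, and the construction of exact queueing equilibria that approach it.

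Section II gives the model and Section III the objectives. Section IV contains the upper bounds. Sections V and VI construct the fees and the signals. The main theorems are in Section VII, examples are in Section VIII, and Section IX concludes. Longer proofs are in the Appendix.

## II. Model

A single exponential server works at rate $N$. Users of type $i$, from a finite set $\mathcal I$, arrive in independent Poisson streams of rate $N\lambda_i>0$. Types are private, and we write $\lambda(S)=\sum_{i\in S}\lambda_i$. A user (she) who joins at backlog $x$ receives $U_i(x/N)$, net of any fixed service price. A user who leaves receives $0$. We assume the following.

- **(A1)** $U_i$ is continuously differentiable on $[0,\infty)$, $U_i'<0$ on $(0,\infty)$, $U_i(0)>0$, and $U_i$ is eventually negative.
- **(A2)** $|U_i'|\le K(1+|U_i|)$ for some constant $K$.
- **(A3)** $\lambda(\mathcal I)>1$, and $\lambda(S)\ne1$ for every $S\subseteq\mathcal I$.

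Assumption (A2) allows polynomial and exponential waiting costs, as well as discounting.

Only the designer (he) observes the backlog. He commits to a finite menu. Each item consists of a fee, which may be negative, and a random signal whose law depends on $x$. An arriving user buys at most one item, sees its signal, and then joins or leaves as she wishes. She may randomize. We call this the *voluntary model*.

A *rule* is a function $e:\mathbb Z_+\to[0,1]$. It describes the binary signal that says "join" with probability $e(x)$. In the *binding model*, all items are rules and a buyer must obey. A user who buys nothing remains free to join. This is the model of [1], whose tax equals our fee plus the expected service price.

Let $\sigma_i(x)$ be the probability that a type-$i$ arrival joins at backlog $x$, and let $a(x)=\sum_i\lambda_i\sigma_i(x)$. An *equilibrium* consists of strategies and a probability distribution $\mu$ such that

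$$\mu(x+1)=a(x)\mu(x),\qquad x\ge0, \tag{1}$$

all utilities are $\mu$-integrable, and each strategy is optimal when the backlog is $X\sim\mu$.

We write $Y=X/N$. Inside expectations, rules and joining probabilities are evaluated at $X$, and utilities at $Y$. A bar denotes the mean, as in $\bar U_i=\mathbb E[U_i]$.

## III. Mechanism Objectives

Let $R_N$ be the supremum of the fee income per unit time over all menus and equilibria of the voluntary model. Let $B_N$ be the same quantity for the binding model. As in [1], the designer selects the equilibrium.

An uninformed user obtains $\bar U_i^+=\max(\bar U_i,0)$. The gain of type $i$ before fees is therefore

$$V_i=\mathbb E[\sigma_iU_i]-\bar U_i^+ . \tag{2}$$

**Lemma 1.**

(a) In either model, the revenue of an equilibrium is at most $N\sum_i\lambda_iV_i$. In the voluntary model, every $V_i\ge0$.

(b) $0\le R_N\le B_N\le N\max_iU_i(0)$.

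(c) If $\mu$ and a bounded $a$ satisfy (1), and $\mathbb E|h(Y)|<\infty$, then

$$\mathbb E[(a-1)h]=\delta(h)-\mu(0)h(0),\qquad \delta(h):=\sum_{x\ge1}\mu(x)\Big[h\big(\tfrac{x-1}N\big)-h\big(\tfrac xN\big)\Big]. \tag{3}$$

*Proof.* (a) A user can decline to buy, so her mean fee is at most $V_i$. In the voluntary model she can also ignore her signal, so $V_i\ge0$.

(b) Free disclosure of $x$ has an equilibrium, so $R_N\ge0$. Any voluntary equilibrium is reproduced by the binding menu that offers each $\sigma_i$ at the mean fee of type $i$. The last bound follows from (a) and $\mathbb E[a]=1-\mu(0)\le1$.

(c) By (1), $\mathbb E[ah]=\sum_{x\ge1}\mu(x)h((x-1)/N)$. ∎

Identity (3) says that, whatever they are told, joiners as a group find a queue at most one place shorter than an uninformed arrival does.

## IV. Revenue Bounds

The first bound holds for every $N$ and does not use (A3).

**Theorem 2.** Suppose that $|U_i'|\le c$ for all $i$. A voluntary equilibrium earns at most $c$ per unit time if either

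- every $U_i$ is affine, or
- every $\sigma_i$ is nonincreasing.

With linear waiting costs, all users together therefore pay no more for information than it costs to keep the most impatient user waiting. The second case covers selling the exact backlog and selling threshold recommendations.

For general utilities and signals we must compare attitudes toward random delay. A *lottery* $\pi$ is a finitely supported probability distribution on $(0,\infty)$, and $\pi h$ is the mean of $h$ under $\pi$.

**Lemma 3.** Let $i$ and $m$ be types, and let $g=U_m$.

(a) $U_i\ge\alpha g$ for some $\alpha>0$ if and only if $\pi U_i\ge0$ for every lottery with $\pi g=0$. The least such $\alpha$ is $\sup_{g(y)<0}U_i(y)/g(y)$.

(b) $U_i\le\alpha g$ for some $\alpha>0$ if and only if $\pi U_i\le0$ for every lottery with $\pi g=0$. The least such $\alpha$ is $\sup_{g(y)>0}U_i(y)/g(y)$.

**Definition.** Let $g=U_m$, and let $M$ be the set of types whose utilities are multiples of $g$. Type $m$ is a *pivot* if the remaining types can be split into sets $H$ and $L$ such that

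$$\lambda(H)<1<\lambda(H\cup M) \tag{4}$$

and, for some weights $\alpha_i>0$,

$$U_i\ge\alpha_ig\ \ (i\in H),\qquad U_i=\alpha_ig\ \ (i\in M),\qquad U_i\le\alpha_ig\ \ (i\in L). \tag{5}$$

The pivot is *strong* if (5) holds with all weights equal to $1$.

By (4), the server has room for all of $H$ and part of $M$. By Lemma 3, (5) says that every lottery leaving $m$ indifferent is weakly accepted by $H$ and weakly rejected by $L$.

For a pivot, let $\alpha_i^*$ be the least weights in (5), and define

$$A=\max_i\alpha_i^*,\qquad D=\sup\{\pi|g'| : \pi\text{ is a lottery with }\pi g=0\}. \tag{6}$$

For any partition satisfying (4), put $\gamma=\min\{1-\lambda(H),\ \lambda(H\cup M)-1\}\in(0,1]$.

**Lemma 4.** Let $m$ be a pivot, with any weights satisfying (5). Then $0<D<\infty$. Moreover, there is $\kappa\ge0$ such that, for all large $N$, every equilibrium of either model satisfies

$$\sum_i\frac{\lambda_iV_i}{\alpha_i}+\frac\gamma2\big(|\bar g|+\mu(0)g(0)\big)\le\frac D{N-\kappa}. \tag{7}$$

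## V. Fee Function

For the lower bounds, we first choose $\mu$ and then find a menu that sustains it. Given $\mu$, the gain from following a rule $e$ and the fee for that rule are

$$F_i(e)=\mathbb E[eU_i]-\bar U_i^+,\qquad F(e)=\max_iF_i(e). \tag{8}$$

At this fee no type strictly gains by buying and following $e$, and some type is indifferent. The designer can thus sell to a small stream of users. For a partition satisfying (4), we fix the size of that stream at

$$\rho=\tfrac13\min\{\gamma,\ \min_i\lambda_i\}.$$

**Lemma 5.** Let $(H,M,L)$ satisfy (4). Let $\mu$ be a distribution under which all utilities are integrable, with $\bar U_i\ge0$ on $H$, $\bar U_i=0$ on $M$, and $\bar U_i\le0$ on $L$. Suppose that at most three rules $e_l$ and a constant $k\in[0,3]$ satisfy

$$\mu(x+1)=\mu(x)\Big[1+\rho\Big(\sum_le_l(x)-k\Big)\Big],\qquad x\ge0. \tag{9}$$

Then the binding menu $\{(e_l,F(e_l))\}$ has an equilibrium with revenue $N\rho\sum_lF(e_l)$. The same holds in the voluntary model if

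$$F(e_l)\ge\max\{0,F(1-e_l)\}\quad\text{for every }l. \tag{10}$$

## VI. Information Design Problem

Call a lottery $\pi$ *clearing* if two conditions hold:

- The sets $H$, $M$, $L$ of types for which $\pi U_i$ is positive, zero and negative, respectively, satisfy (4).
- The utilities of the types in $M$ are proportional.

**Lemma 6.** A clearing lottery exists.

The next lemma shows that joining rates within $O(1/N)$ of the critical value $1$ can shape the backlog into a smoothed copy of any clearing lottery.

**Lemma 7.** Let $\pi$ be a clearing lottery, let $m\in M$, and let $g=U_m$. Fix $0<d<\pi|g'|$, a number $G$, and an open interval $J$ containing an atom of $\pi$. There is a positive continuous density $f$ on $[0,\infty)$ with $\sup_Jf>G$. For all large $N$, there are also positive distributions $\mu_N$ with the following properties, where $a_N(x)=\mu_N(x+1)/\mu_N(x)$.

1. $\sup_x|a_N(x)-1|=O(1/N)$.
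2. $N\mu_N(\lfloor Ny\rfloor)\to f(y)$ locally uniformly, and every $\mathbb E|U_i|$ stays bounded.
3. $\bar U_i=0$ on $M$, while $\bar U_i$ has a positive limit on $H$ and a negative limit on $L$.
4. $\mathbb E[(a_N-1)g]\ge d/N$.

Fix such distributions. An *alert* is a rule $\omega\le\frac14$ satisfying $\mathbb E[\omega|U_i|]\le\frac14|\bar U_i|$ for all $i\notin M$. Define

$$z_i=\mathbb E[\omega U_i],\qquad P=\max_{i\in M\cup L}z_i,\qquad Q=\max_{i\in H\cup M}(-z_i).$$

Here $P$ is the largest gain from joining only on an alert, among users who would otherwise leave. Similarly, $Q$ is the largest gain from leaving only on an alert, among users who would otherwise join.

**Lemma 8.** For all large $N$ and every alert:

(a) $B_N\ge N\rho(P+Q)$.

(b) If $\rho|z_m|\le d/N$, a voluntary menu of two rules has an equilibrium with revenue at least $N\rho\max\{P,Q\}$.

One rule in (b) is the alert or its complement. The other is a steering signal, which offsets the alert's effect on traffic and maintains $\mu_N$. Its buyers obey as long as the alert takes from them no more than the one-place advantage in (3). An alert with $z_m=0$ takes nothing.

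## VII. Structural Properties

We can now state the main result.

**Theorem 9.** Under (A1)–(A3), exactly one of the following holds.

- **Case 1.** There is a pivot, and $\lim_{N\to\infty}R_N=AD$.
- **Case 2.** There is no pivot, and $R_N=\Theta(N)$.

Both conclusions remain true if the designer may offer only two binary signals.

The limit has a simple reading. The number $D$ is the largest average marginal cost of delay consistent with the pivot's indifference. It prices the one-place advantage of joiners. The number $A$ is the best rate at which that advantage converts into some type's willingness to pay.

In Case 2, some lottery is neutral for the marginal type but reverses another type's decision. Marginal users then absorb the traffic displaced by an alert at no cost, so the one-place advantage no longer limits sales.

For two types, a pivot exists exactly when one utility dominates a positive multiple of the other. Thus a linear cost, $U_1=1-y$, together with discounting, $U_2=2e^{-y}-1$, falls in Case 2. For this pair the optimal revenue is of order $N$, while Theorem 2 limits threshold policies to $2$.

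**Theorem 10.** Under (A1)–(A3), if there is a strong pivot then $\lim_{N\to\infty}B_N=D$. Otherwise $B_N=\Theta(N)$.

When costs have a common shape, information has a vanishing effect on each user's payoff as well.

**Corollary 11.** Assume (A1)–(A3), and let $U_i=r_i-c_iw(y)$, where $c_i>0$, $w(0)=0$ and $w$ increases without bound. Then there is a pivot $m$, and

$$\lim_{N\to\infty}R_N=D\,\max_i\min\Big\{\frac{c_i}{c_m},\frac{r_i}{r_m}\Big\}.$$

If $w(y)=y$, then $D=c_m$. Furthermore, let $y^*$ be the zero of $U_m$. Uniformly over all menus and voluntary equilibria, type $i$ obtains $U_i(y^*)^++O(1/N)$ before fees.

## VIII. Examples

### A. The example of Heydaribeni and Anastasopoulos

Up to the unit of time, the numerical example of [1] has $N=50$, $\lambda_1=\lambda_2=0.6$ and $U_i=iv-p$, where $v(y)=1-y^2$. Let $0\le p<1$. Type 1 is a pivot with $A=2$, and Jensen's inequality gives $D=2\sqrt{1-p}$. Since $U_2-U_1=v$ changes sign, there is no strong pivot. Hence

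$$R_N\to4\sqrt{1-p},\qquad B_N=\Theta(N).$$

The binding revenues reported in [1] include the service price and are measured per mean service time. They are $0.0786$ for $p=0$ and $0.2693$ for $p=0.2$. These are close to $p+4\sqrt{1-p}/50$, that is, to $0.080$ and $0.272$.

The linear gain is missing there because the tax formula of [1, Theorem 3] is not always optimal. With $q_i=\mathbb E[\sigma_iv]$, the program of [1] maximizes $1.2(t_0+q_2)$ under constraints that include $q_1-t_0\ge(2\bar v-p)^+$. We have $\delta(v)\le2\mathbb E[Y]/N\le2\sqrt{1-\bar v}/N$. By (3), for $N\ge2$ the objective is at most

$$2\bar v+\tfrac4N\sqrt{1-\bar v}-1.2(2\bar v-p)^+\le p+\tfrac4N\sqrt{1-p/2}.$$

For $N=50$ and $p=0$, this bound is $0.08$.

Now take $(\sigma_1,\sigma_2)=(\frac23,1)$ for $x\le50$, take $(1,\frac23)$ for $50<x<87$, and admit nobody for $x\ge87$. Then $\mu$ is uniform on $\{0,\dots,87\}$, and

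$$\bar v=-0.015,\qquad q_1\approx-0.1201,\qquad q_2\approx0.1335.$$

Under the taxes $t(i)=iq_i$, truthful reporting and opting out both give $0$, and misreporting gives a negative payoff. The revenue is $0.6(q_1+2q_2)\approx0.088$, which exceeds $0.08$. The formula in [1] always makes type 2 indifferent to misreporting, and this need not be optimal when her participation constraint binds (compare [16]).

### B. Almost the entire surplus

**Proposition 12.** Let $U_1=\varepsilon-y$ and $U_2=1-y^2$, with $0<\varepsilon<\frac12$ and $\lambda_1=\lambda_2=2$. Then $\liminf_N R_N/N\ge1-3\varepsilon^2$.

No admission policy generates surplus above $N$ in this example. For small $\varepsilon$, a seller of non-binding advice therefore collects almost all of it. He keeps the queue short nearly all the time and arranges rare, very long jams. Type 1 sustains the jams in exchange for occasional good recommendations, and type 2 pays to avoid them.

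## IX. Conclusion

We determined when the revenue from selling information about an overloaded queue grows with the market. Under (A1)–(A3), it converges to $AD$ if there is a pivot and grows linearly otherwise. Differences in the value of service or in the cost of time are not enough for linear growth. It requires either different attitudes toward random delay or recommendations that bind.

The results concern steady state and the designer's preferred equilibrium. We have not determined the constant in the linear regime. The dichotomy for a continuum of types, and for networks of queues, also remains open.

## Appendix

### A. Proof of Theorem 2

In both cases $\mathbb E[Y]<\infty$. For affine utilities this is the integrability requirement. If every $\sigma_i$ is nonincreasing, so is $a$. Summability of $\mu$ then forces $a(x)<1$ for some $x$, which gives a geometric tail.

Since $\bar U_i^+\ge\mathbb E[\sigma_i]\bar U_i$, Lemma 1(a) gives $0\le V_i\le\operatorname{Cov}(\sigma_i,U_i)$. We claim that

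$$\operatorname{Cov}(\sigma_i,U_i)\le-c\operatorname{Cov}(\sigma_i,Y).$$

If $U_i$ has constant slope $-c_i$, the left side is $-c_i\operatorname{Cov}(\sigma_i,Y)\ge0$, and $0<c_i\le c$. In the second case, $\sigma_i$ and $-cy-U_i(y)$ are both nonincreasing, so their covariance is nonnegative. This proves the claim.

By (1), $\mathbb E[a]=1-\mu(0)$ and $\mathbb E[aY]=\mathbb E[Y]-(1-\mu(0))/N$. Therefore

$$N\sum_i\lambda_iV_i\le-cN\operatorname{Cov}(a,Y)=c\big(1-\mu(0)-N\mu(0)\mathbb E[Y]\big)\le c.\qquad∎$$

### B. Proof of Lemma 3

In each part, the pointwise inequality implies the condition on lotteries. It also forces $\alpha$ to be at least the stated supremum.

For the converse, take $y,y'>0$ with $g(y)>0>g(y')$. The lottery on $\{y,y'\}$ with weights proportional to $1/g(y)$ and $1/|g(y')|$ has $\pi g=0$. The condition in (a) then gives

$$U_i(y)/g(y)\ge U_i(y')/g(y').$$

Hence $\alpha=\sup_{g<0}U_i/g$ is finite, and $U_i\ge\alpha g$ at all positive points where $g\ne0$. By continuity this holds everywhere. Also $\alpha>0$, because both functions are eventually negative.

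In (b) the displayed inequality is reversed. The same argument applies to $\alpha=\sup_{g>0}U_i/g$, which is positive because both functions are positive near $0$. ∎

### C. Proof of Lemma 4

For $u$ in the open interval $g((0,\infty))$, let $\Phi(u)=\sup\{\pi|g'|:\pi g=u\}$. This interval contains $0$. Mixing lotteries shows that $\Phi$ is concave. It is positive by (A1). It is finite by (A2), because $\pi|g|\le2g(0)-u$. Thus $D=\Phi(0)\in(0,\infty)$, and a supergradient $\kappa_0$ of $\Phi$ at $0$ gives

$$|g'(y)|\le D+\kappa_0g(y),\qquad y>0. \tag{11}$$

Put $\kappa=|\kappa_0|$ and $Z=|\bar g|+\mu(0)g(0)$. For $x\ge1$, let $\Delta_x=g((x-1)/N)-g(x/N)$. On the interval $[(x-1)/N,x/N]$, the function $g$ is within $\Delta_x$ of $g(x/N)$. Integrating (11) there yields

$$N\Delta_x\le D+\kappa_0g(x/N)+\kappa\Delta_x .$$

Multiplying by $\mu(x)$ and summing over $x\ge1$, we get

$$(N-\kappa)\delta(g)\le D+\kappa Z. \tag{12}$$

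Next let $b=(1-\lambda(H))/\lambda(M)\in(0,1)$. Set $b_i=1$ on $H$, $b_i=b$ on $M$ and $b_i=0$ on $L$, so that $\sum_i\lambda_ib_i=1$. Write $C_i=\mathbb E[(\sigma_i-b_i)g]$. By (2) and (5):

- For $i\in H$, $V_i\le\mathbb E[(\sigma_i-1)U_i]\le\alpha_iC_i$.
- For $i\in L$, $V_i\le\mathbb E[\sigma_iU_i]\le\alpha_iC_i$.
- For $i\in M$, $V_i/\alpha_i=C_i-(\bar g^+-b\bar g)\le C_i-\min\{b,1-b\}|\bar g|$.

We have $\lambda(M)\min\{b,1-b\}=\gamma\le1$ and $\sum_i\lambda_iC_i=\mathbb E[(a-1)g]$. Summing over types and applying (3) gives

$$\sum_i\lambda_iV_i/\alpha_i+\gamma Z\le\delta(g).$$

Together with (12), this proves (7) whenever $N>\kappa$ and $\kappa/(N-\kappa)\le\gamma/2$. ∎

### D. Proof of Lemma 5

At the fee $F(e_l)$, no type gains by buying and following $e_l$. In the voluntary model, a buyer has three other pure responses. Doing the opposite gains $F_i(1-e_l)$ before the fee. Always joining and always leaving each gain at most $0$. Under (10), none of these is profitable.

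So buying nothing is optimal for every type. Buying and following $e_l$ is also optimal for a type that attains $F(e_l)$. For each $l$, let a stream of rate $N\rho$ of such a type do so. This is feasible because $3\rho\le\min_i\lambda_i$.

All other users buy nothing. Among them, those in $H$ join, those in $L$ leave, and those in $M$ randomize. Their joining rate, divided by $N$, can be any number in

$$[\lambda(H),\ \lambda(H\cup M)-3\rho]\supseteq[1-3\rho,\ 1].$$

Choose it to be $1-k\rho$. Then (9) is the balance equation (1). ∎

### E. Proof of Lemma 6

Choose a finite set $T\subset(0,\infty)$ containing a point where all utilities are positive and a point where all are negative. Enlarge $T$ so that any two non-proportional utilities have linearly independent restrictions to it.

Consider weight vectors $\pi\in(0,\infty)^T$. For each non-proportional pair $i,j$, the equations $\pi U_i=\pi U_j=0$ define a subspace of codimension two. Removing these finitely many subspaces from the open orthant leaves a connected dense subset $\Omega$.

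The sets

$$\{\pi\in\Omega:\lambda(\{i:\pi U_i>0\})>1\},\qquad\{\pi\in\Omega:\lambda(\{i:\pi U_i\ge0\})<1\}$$

are open and disjoint. Both are nonempty, as one sees by putting nearly all weight on one of the first two points. By connectedness, some $\pi\in\Omega$ lies in neither.

The sign partition of this $\pi$ satisfies $\lambda(H)\le1\le\lambda(H\cup M)$, and both inequalities are strict by (A3). The utilities in $M$ are proportional because $\pi\in\Omega$. Normalizing $\pi$ completes the proof. ∎

### F. Proof of Lemma 7

We first describe a smoothing that is used again below. Let $\nu$ be a lottery with $\nu g=0$. Take $\ell>0$ with $3\ell<\min\operatorname{supp}\nu$, and a continuously differentiable probability density $\phi$ supported in $[-\ell,\ell]$. For $|s|\le2\ell$, define

$$\nu_s(y)=\sum_u\nu(u)\phi(y-u-s). \tag{13}$$

The function $s\mapsto\int\nu_sg$ is continuous and strictly decreasing. It is positive at $s=-2\ell$, where all mass has moved left, and negative at $s=2\ell$. For continuous $h$, $\int\nu_sh\to\nu h$ as $\ell\to0$, uniformly in $s$. Finally, $\nu_s$ reaches height at least $\nu(u)/(2\ell)$ within distance $3\ell$ of each atom $u$.

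Apply this to $\pi$, and let $f_s$ be the probability density proportional to $\pi_s(y)+\epsilon e^{-(K+1)y}$. By (A2) and Gronwall's inequality, $U_i$ and $U_i'$ are $O(e^{Ky})$, so all integrals below converge. Choose first $\ell$ and then $\epsilon>0$ small enough that $\int f_sg$ changes sign on $[-2\ell,2\ell]$ and, for every $s$ in that interval,

- $\int f_sU_i$ is positive for $i\in H$ and negative for $i\in L$;
- $\int f_s|g'|-f_s(0)g(0)>d$;
- $\sup_Jf_s>G$.

The function $s\mapsto\int f_sg$ is strictly decreasing. Let $s^*$ be its zero and put $f=f_{s^*}$.

The Riemann sums $N^{-1}\sum_xf_s(x/N)g(x/N)$ are continuous in $s$ and converge to $\int f_sg$ uniformly. For large $N$ they therefore have a zero $s_N$, and $s_N\to s^*$. Let $\mu_N(x)$ be proportional to $f_{s_N}(x/N)$.

Property 1 holds because $\log f_s$ is Lipschitz, uniformly in $s$. Properties 2 and 3 follow from $s_N\to s^*$, dominated convergence and the choice of $s_N$. By (3), the mean value theorem and dominated convergence,

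$$N\,\mathbb E[(a_N-1)g]\to\int f|g'|-f(0)g(0)>d.$$

This gives property 4. ∎

### G. Proof of Lemma 8

For $\theta\in\{-1,0,1\}$, define the steering signal

$$\tau_\theta=\tfrac12+\frac{a_N-1}\rho+\theta\omega .$$

By Lemma 7 and the definition of an alert, for large $N$ this is a rule, and

$$\mathbb E\big[|\tau_\theta-\tfrac12|\,|U_i|\big]\le\tfrac12|\bar U_i|,\qquad i\notin M.$$

The required size of $N$ does not depend on $\omega$. It follows that $\mathbb E[(1-\tau_\theta)U_i]$ lies between $0$ and $\bar U_i$. Hence $F_i(1-\tau_\theta)\le0$ for $i\notin M$.

Since $\bar g=0$, we also have $\mathbb E[\tau_\theta g]\ge d/(\rho N)+\theta z_m$. This is nonnegative if $\theta=0$ or $\rho|z_m|\le d/N$. In those cases, $F_i(\tau_\theta)\ge0\ge F_i(1-\tau_\theta)$ for $i\in M$. So $\tau_\theta$ satisfies (10), and its fee is nonnegative.

Now consider the alert. We have $F_i(\omega)=z_i$ on $M\cup L$ and $F_i(\omega)<0$ on $H$. Likewise, $F_i(1-\omega)=-z_i$ on $H\cup M$ and $F_i(1-\omega)<0$ on $L$. Therefore

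$$P\le F(\omega)\le P^+,\qquad Q\le F(1-\omega)\le Q^+,\qquad\max\{P,Q\}\ge|z_m|\ge0 .$$

For (a), apply Lemma 5 to the rules $\omega$, $1-\omega$ and $\tau_0$, with $k=\frac32$.

For (b), suppose first that $P\ge Q$. Then $F(\omega)=P$ and $\omega$ satisfies (10). Apply Lemma 5 to $\omega$ and $\tau_{-1}$, with $k=\frac12$. If $Q>P$, then $F(1-\omega)=Q$ and $1-\omega$ satisfies (10). Apply Lemma 5 to $1-\omega$ and $\tau_1$, with $k=\frac32$.

In each of the three applications, the bracket in (9) equals $a_N$. ∎

### H. Proof of Theorem 9

*Case 1, upper bound.* Use the least weights in Lemma 4. Since $V_i\ge0$, every voluntary equilibrium earns at most

$$N\sum_i\lambda_iV_i\le AN\sum_i\frac{\lambda_iV_i}{\alpha_i^*}\le AD\,\frac N{N-\kappa}.$$

*Case 1, lower bound.* Fix $0<A'<A$ and $0<d<D$, and take a type $j$ with $\alpha_j^*=A$. By Lemma 3, there is a bounded open interval $J\subset(0,\infty)$ on which $U_j/g>A'$ and $|g|\ge g_0$ for some $g_0>0$. We choose it with $g<0$ on $J$ if $j\in H\cup M$, and with $g>0$ on $J$ if $j\in L$.

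Take a lottery $\pi_1$ with $\pi_1g=0$ and $\pi_1|g'|>d$. Take another lottery $\pi_2$ with $\pi_2g=0$ whose support contains a point of $J$ and, for each $i\notin M$, a point where $U_i\ne\alpha_i^*g$. It exists because $g$ takes both signs.

Let $\pi$ be a mixture of the two with a small positive weight on $\pi_2$, so that $\pi|g'|>d$. By (5), $\pi U_i=\pi(U_i-\alpha_i^*g)$ is positive on $H$, zero on $M$ and negative on $L$. So $\pi$ is clearing.

Apply Lemma 7 with $G=4d/(\rho g_0)$, and pick $y_1\in J$ with $f(y_1)>G$. Let $x_N=\lfloor Ny_1\rfloor$. Let $\omega$ vanish except at $x_N$, where

$$\omega(x_N)=\frac d{\rho N\mu_N(x_N)\,|g(x_N/N)|}.$$

This value has a limit below $\frac14$, and $\mathbb E[\omega|U_i|]=O(1/N)$ for every $i$. Hence $\omega$ is an alert for large $N$.

By construction, $\rho|z_m|=d/N$. The choice of $J$ gives $\max\{P,Q\}\ge A'|z_m|$. By Lemma 8(b), two rules earn at least $A'd$ for all large $N$. Now let $A'\uparrow A$ and $d\uparrow D$.

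*Case 2.* The upper bound is Lemma 1(b). For the lower bound, take a clearing lottery from Lemma 6, with its partition $(H,M,L)$, a type $m\in M$, and $g=U_m$. The set $M$ contains every type proportional to $m$. Take distributions $\mu_N$ from Lemma 7, with any admissible $d$, $G$ and $J$.

Type $m$ is not a pivot, so (5) fails for this partition. By Lemma 3, there are a lottery $\nu$ with $\nu g=0$ and a type $j$ such that

$$j\in H\text{ and }\nu U_j<0,\qquad\text{or}\qquad j\in L\text{ and }\nu U_j>0 .$$

Smooth $\nu$ as in (13), with $\ell$ so small that $\int\nu_sU_j$ is within $\frac12|\nu U_j|$ of $\nu U_j$ for every $s$. For large $N$, the intermediate value theorem gives $s'_N$ with $\sum_x\nu_{s'_N}(x/N)g(x/N)=0$. Define

$$\omega(x)=\eta\,\frac{\nu_{s'_N}(x/N)}{N\mu_N(x)} .$$

The functions $\nu_s$ are uniformly bounded and supported in a fixed compact set. On that set, $N\mu_N(x)$ is bounded away from zero. So for a small fixed $\eta>0$, $\omega$ is an alert for all large $N$.

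This alert has $z_m=0$. For large $N$, $z_j$ has the sign of $\nu U_j$ and $|z_j|\ge\eta|\nu U_j|/3$. By Lemma 8(b), two rules earn at least $N\rho\eta|\nu U_j|/3$. ∎

### I. Proof of Theorem 10

Suppose there is a strong pivot. Lemma 1(a) and Lemma 4 with unit weights give $B_N\le DN/(N-\kappa)$ for large $N$. The least weights are at most $1$ and $\alpha_m^*=1$, so $A=1$. Hence $B_N\ge R_N\to D$.

If there is no pivot, Theorem 9 and Lemma 1(b) give $B_N=\Theta(N)$.

It remains to treat a pivot that is not strong. Then there are $i\in H\cup M$ and $j\in M\cup L$ such that $U_i<U_j$ on some open interval. Take the distributions $\mu_N$ from Case 1 of the previous proof, for any fixed $A'$ and $d$.

Let $\psi\ge0$ be a nonzero continuous function with compact support in that interval. For a small fixed $\eta>0$, the rule $\omega(x)=\eta\psi(x/N)$ is an alert for all large $N$. Moreover,

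$$P+Q\ge z_j-z_i\to\eta\int f\psi\,(U_j-U_i)>0 .$$

Lemma 8(a) and Lemma 1(b) give $B_N=\Theta(N)$. ∎

### J. Proof of Corollary 11

Order the types by $r_i/c_i$. By (A3), there is a type $m$ for which the sets $H$, $M$, $L$ of types with larger, equal and smaller ratio satisfy (4). Since $U_i/c_i-U_m/c_m=r_i/c_i-r_m/c_m$, type $m$ is a pivot.

For $i\in H$, the supremum in Lemma 3 is approached as $w\to\infty$ and equals $c_i/c_m$. For $i\in L$, it is attained at $w=0$ and equals $r_i/r_m$. For $i\in M$, these two ratios agree. In every case $\alpha_i^*=\min\{c_i/c_m,r_i/r_m\}$, and Theorem 9 gives the limit. If $w(y)=y$, then $|g'|=c_m$ everywhere.

By (7) and $V_i\ge0$, both $\bar g$ and every $V_i$ are $O(1/N)$, uniformly. The last claim follows from $\bar U_i=U_i(y^*)+(c_i/c_m)\bar g$ and $\mathbb E[\sigma_iU_i]=\bar U_i^++V_i$. ∎

### K. Proof of Proposition 12

Let $u_t$ be the uniform distribution on $\{0,\dots,\lceil Nt\rceil\}$. For large $T$, put $\beta_3=9/T^2$, $\beta_2=10/(\varepsilon T)$ and $\beta_1=1-\beta_2-\beta_3$. Let

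$$\mu=\beta_1u_{3\varepsilon}+\beta_2u_\varepsilon+\beta_3u_T .$$

On the support of $\mu$, define two rules by

$$2\mu(x)e_1(x)=\beta_2u_\varepsilon(x+1)+\beta_3u_T(x+1),\qquad2\mu(x)e_2(x)=\beta_1u_{3\varepsilon}(x+1),$$

and set them to $0$ elsewhere. They take values in $[0,\frac12]$. If every user of type $i$ follows $e_i$, then (1) holds.

As $N\to\infty$, the means of $U_1$ and $U_2$ under $u_t$ tend to $\varepsilon-t/2$ and $1-t^2/3$. In particular,

$$\mathbb E[e_1U_1]\to\frac1{4T}+\frac{9\varepsilon}{2T^2}>0 .$$

Write $s=1-3\varepsilon^2\in(0,1)$. Letting first $N\to\infty$ and then $T\to\infty$ gives these payoffs before fees.

| Joining rule | Type 1 | Type 2 |
|---|---|---|
| always join | $-\varepsilon/2$ | $s-3$ |
| $e_1$ | $0$, from above | $-3/2$ |
| $1-e_1$ | $-\varepsilon/2$ | $s-3/2$ |
| $e_2$ | $-\varepsilon/4$ | $s/2$ |
| $1-e_2$ | $-\varepsilon/4$ | $s/2-3$ |

For large $T$ and then large $N$, following $e_i$ is the only pure option that gives type $i$ a positive payoff before fees. Charging $\mathbb E[e_iU_i]$ for $e_i$ therefore yields a voluntary equilibrium. Its revenue divided by $N$ is at least $2\mathbb E[e_2U_2]$, which tends to $s$. ∎

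## References

[1] N. Heydaribeni and A. Anastasopoulos, "Joint information and mechanism design for queues with heterogeneous users," arXiv:2109.14673, 2021.

[2] D. Bergemann, A. Bonatti, and A. Smolin, "The design and price of information," *American Economic Review*, vol. 108, no. 1, 2018.

[3] S. Liu, W. Shen, and H. Xu, "Optimal pricing of information," in *Proc. ACM Conference on Economics and Computation*, 2021.

[4] D. Lingenbrink and K. Iyer, "Optimal signaling mechanisms in unobservable queues," *Operations Research*, vol. 67, no. 5, 2019.

[5] J. Anunrojwong, K. Iyer, and V. Manshadi, "Information design for congested social services: Optimal need-based persuasion," arXiv:2005.07253.

[6] Y.-K. Che and O. Tercieux, "Optimal queue design," arXiv:2307.07746.

[7] R. Hassin and R. Roet-Green, "The impact of inspection cost on equilibrium, revenue, and social welfare in a single-server queue," *Operations Research*, vol. 65, no. 3, 2017.

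[8] T. Naceur and Y. Hayel, "Revenue maximization with access and information pricing schemes in a partially-observable queueing game," arXiv:1901.03115.

[9] Y.-K. Che and A. B. Choi, "Optimal auction design for dynamic stochastic environments: Myerson meets Naor," arXiv:2505.22862.

[10] A. Neyman, "Correlated equilibrium and potential games," *International Journal of Game Theory*, vol. 26, 1997.

[11] T. Ui, "Correlated equilibrium and concave games," *International Journal of Game Theory*, vol. 37, 2008.

[12] F. Koessler, M. Scarsini, and T. Tomala, "Correlated equilibria in large anonymous Bayesian games," arXiv:2107.06312.

[13] C. Gollier, *The Economics of Risk and Time*. MIT Press, 2001.

[14] S. J. Grossman and J. E. Stiglitz, "On the impossibility of informationally efficient markets," *American Economic Review*, vol. 70, no. 3, 1980.

[15] D. Cass and K. Shell, "Do sunspots matter?" *Journal of Political Economy*, vol. 91, no. 2, 1983.

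[16] B. Jullien, "Participation constraints in adverse selection models," *Journal of Economic Theory*, vol. 93, no. 1, 2000.
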